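# The Bit Complexity of Online Distributed Optimization: A Threshold at $d^2$ Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a server that makes a sequence of decisions in $\mathbb R^d$ while $N$ devices privately observe time-varying Lipschitz convex losses. We ask how many bits the devices must send in total to attain average regret $\epsilon$, when computation and communication may be designed jointly. For every fixed $N$, we show that the answer is $\min\{d/\epsilon^2,\ d^2+\sqrt d/\epsilon\}$ up to logarithmic factors. Below about $d^2$ bits, no protocol improves on sending quantized gradients by more than such factors. At that budget, the optimal average regret falls from $d^{-1/2}$ to $d^{-3/2}$. Our algorithms draw their decisions from a small codebook that is replaced only $\tilde O(d)$ times over the whole horizon. For every $N$, regret $O(\sqrt T)$ over $T$ slots is attained with $\tilde O(\sqrt{NdT}+N\,\mathrm{poly}(d))$ bits, and the first term is optimal. The lower bounds hold for arbitrary interactive randomized protocols.**

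***Index Terms*—Online optimization, communication complexity, temporal similarity, log-concave measures, regret.**

## I. Introduction

In online distributed learning, the losses are observed at the devices and the decisions are made at a server. A common design first computes an update and then compresses it. Wang, Dong, Liang, Boudreau, and Afana [1] argued that the decisions should instead be chosen to be cheap to transmit. Their ODOTS algorithm keeps consecutive decisions similar, so that each can be encoded given its predecessor.

The communication guarantee in [1] concerns a proxy, the squared distance between consecutive decisions. The number of bits is evaluated only experimentally. This leaves open the question behind that work: *how many bits can a joint design save?*

Two benchmarks follow from earlier results. Average regret $\epsilon$ can be reached with $\tilde O(d/\epsilon^2)$ bits by sending quantized gradients. A single device can also reach it with $\tilde O(d^{3/2}/\epsilon)$ bits, by running the lazy algorithm of [10] and transmitting each new decision. For every fixed number of devices, we show that the optimal number of bits is

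$$\tilde\Theta\Big(\min\Big\{\frac d{\epsilon^2},\ d^2+\frac{\sqrt d}{\epsilon}\Big\}\Big).\tag{1}$$

There are three obstacles. 1) For small $\epsilon$, about $\sqrt d/\epsilon$ messages are necessary, so a typical message can carry only polylogarithmically many bits. 2) The losses are nonsmooth, so even unbiased quantization noise is costly, in directions that the server does not know. 3) With heterogeneous devices, no single party knows all of these directions.

Our contributions are as follows.

- We propose an algorithm based on COdebook REuse (CORE). It uses $\tilde O(d^2+\sqrt d/\epsilon)$ bits with one device, which improves the lazy benchmark by a factor of up to $d$. With $N$ devices it uses $\tilde O(\sqrt{Nd}/\epsilon+N\,\mathrm{poly}(d))$ bits.
- We give a variant with local measures, CORE-LM, that uses $\tilde O(N^4(d^2+\sqrt d/\epsilon))$ bits. It needs no similarity between the losses of different devices.
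- We prove that every protocol needs $\Omega(\min\{d^2,d/\epsilon^2\})$ bits. Together with an $\Omega(\sqrt{Nd}/\epsilon)$ bound for small $\epsilon$, this establishes (1).
- For comparators of path length $P$, we show that $\tilde\Theta((1+P)d/\epsilon^2)$ bits are necessary and sufficient when $d\ge\epsilon^{-2}$.

Section II reviews related work, and Section III defines the problem. Sections IV and V present and analyze CORE. Section VI treats CORE-LM. Section VII proves the lower bounds and states (1) formally. Section VIII concludes.

## II. Related Work

### A. Communication-Efficient Online Optimization

With $k\le d$ bits per gradient, regret of order $\sqrt{Td/k}$ is the established rate [3], [4]. Optimal rates for a given compression ratio were obtained recently in [5], [6]. These rates correspond to $d/\epsilon^2$ bits. The matching lower bounds restrict the encoder to a quantizer of fresh gradients or to a prescribed compression operator, so they do not cover joint designs such as [1]. Distributed prediction with experts was studied in [7], where messages rather than bits are counted.

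### B. Lazy Online Learning and Distributed Tracking

Lazy algorithms limit the number of decision changes [8], [9]. Agarwal, Kale, Singh, and Thakurta [10] achieve $\tilde O(\sqrt d/\epsilon)$ changes by sampling from strongly log-concave Gibbs measures. This is the closest earlier work, and we use the same measures. There, each change is a new vector in $\mathbb R^d$. Here, only $\tilde O(d)$ vectors are ever drawn.

Our counters combine the randomly shifted grid of [8] with the $\sqrt N$ saving of randomized tracking [11]. Theorem 4 adapts the lower-bound arguments for tracking [11] and limited switching [12].

### C. Cutting Planes and Log-Concave Geometry

Our progress argument resembles cutting-plane methods based on random samples [13]. Restarts paid for by negative regret appear in [14], and small pools of experts in [15]. Lazy low-rank matrix updates come from interior-point methods [16]. Controlling the evolution of a covariance by a Poincaré inequality is familiar from stochastic localization [17]. Section VI uses theorems of Klartag [18] and of Bizeul and Klartag [19].

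## III. System Model and Problem Formulation

### A. Optimization Objective

Let $\mathcal X\ni0$ be a closed convex subset of the Euclidean unit ball in $\mathbb R^d$. An oblivious adversary fixes convex $1$-Lipschitz losses $f_t^n$ on $\mathcal X$ and weights $w_t^n\ge0$ with $\sum_nw_t^n=1$. In slot $t$, the server chooses $x_t\in\mathcal X$, and then device $n$ learns $f_t^n$ and $w_t^n$. With $f_t=\sum_nw_t^nf_t^n$, the regret is

$$\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

### B. Communication Cost

After each slot, the devices take finitely many turns. In its turn, a device either stays silent or sends a self-delimiting bit string. The string includes the sender and a time stamp, so timing information is paid for. The parties have common randomness and unrestricted local computation.

As in [1], we count uplink bits and let the server broadcast freely. Our algorithms broadcast only to relay uplink messages, so charging for broadcasts would double their cost.

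### C. Bit Complexity

Let $B^\star(\epsilon)$ be the infimum of the worst-case expected total number of bits, over protocols with regret at most $\epsilon T$ on every input, when $\mathcal X$ is the unit ball. Our upper bounds hold for every $\mathcal X$.

Put $\ell=\lceil\ln(4NdT)\rceil$. The notation $\tilde O$ hides powers of $\ell$, and *polynomial* means at most a fixed power of $4NdT$. The letter $C$ denotes absolute constants. We write $\pi(h)=\int h\,d\pi$ and $\|v\|_A^2=v^\top Av$.

## IV. Online Distributed Optimization with Codebook Reuse

### A. Preprocessing

Normalize $f_t^n(0)=0$. Device $n$ takes supporting affine functions of $w_t^nf_t^n$, with slopes of norm at most $w_t^n$, on a fine finite net of $\mathcal X$. It rounds their coefficients toward zero to $O(\ell)$ binary digits. Their maximum $p_t^n$ is $w_t^n$-Lipschitz and lies within $1/(NT)$ of $w_t^nf_t^n$ on $\mathcal X$. Define on $\mathbb R^d$

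$$h_t^n=\tfrac12\big(p_t^n+w_t^n\operatorname{dist}(\cdot,\mathcal X)\big),\qquad h_t=\sum_nh_t^n .$$

Each $h_t^n$ is convex and $w_t^n$-Lipschitz. If $\Pi$ is the projection onto $\mathcal X$, then for $u\in\mathcal X$,

$$f_t(\Pi x)-f_t(u)\le2\big(h_t(x)-h_t(u)\big)+2/T .$$

It therefore suffices to bound the regret of unconstrained decisions under $h_t$. We also have the following property.

**(P)** The value and a subgradient of any partial sum $\sum_th_t$ at a public point can be published exactly with $\tilde O(Nd)$ bits.

Indeed, each device sends the sum of its active affine pieces, and the distance terms add up to a public function.

Set $\lambda=d\ell$, $\pi_0=\mathcal N(0,I/\lambda)$, and $k=100\lceil C_0\ell\rceil$ for a large absolute constant $C_0$. Let $\pi[\phi]$ denote the probability measure proportional to $e^{-\phi}\pi$. We call $\pi_0[\phi]$ *admissible* if $\phi$ is convex.

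### B. Playing from a Codebook

Suppose device $n$ holds real numbers $y_t^n$ that start from zero. A *counter of accuracy $b$* tracks $y_t=\sum_ny_t^n$ as follows. Let $s=b/\sqrt{kN}$, and let $U^n$ be independent public dithers, uniform on $[0,1)$. Device $n$ reports each unit change of $\lfloor y_t^n/s+U^n\rfloor$. The estimate is

$$\hat y_t=s\sum_n\big(\lfloor y_t^n/s+U^n\rfloor-U^n+\tfrac12\big).$$

Whatever the values $y_t^n$, the error is a sum of $N$ independent uniform variables on $[-s/2,s/2]$. It has mean zero and variance $b^2/(12k)$. By Hoeffding's inequality, its magnitude exceeds $b$ with probability at most $2e^{-2k}$. The expected number of reports is $\sum_{n,t}|y_t^n-y_{t-1}^n|/s$, and each report takes $O(\ell)$ bits.

Time is divided into *epochs*, each with a codebook $X_1,\dots,X_k\in\mathbb R^d$. Let $H_t^n$ be the sum of device $n$'s losses from the start of the epoch through slot $t$, and let $H_t=\sum_nH_t^n$. We drop the subscript $t$ at the last slot of the epoch. Fresh counters track the vector $y_t=(H_t(X_i)-H_t(X_1))_{i\le k}$. The server plays

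$$x_t=\sum_ip_{t,i}X_i,\qquad p_t=\arg\min_{p}\Big\{\langle p,\hat y_{t-1}\rangle+\frac{bk}2\|p\|^2\Big\},\tag{2}$$

where $p$ ranges over probability vectors.

### C. CORE Algorithm

Epochs are grouped into *phases*, each with a temperature $\tau$.

**Algorithm 1** CORE with target regret $R$

1. Set $\tau=R/\lambda$.
2. Start a phase with $\pi=\pi_0$ and $b=\tau/2000$.
3. Run $80\lambda$ epochs, each as follows.
   - Draw $X_1,\dots,X_k$ independently from $\pi$, publish them, and play by (2).
   - Track $y_t$ with a second, independent set of counters, called the *monitor*.
   - End the epoch after the first slot at which the $(k/2)$-th smallest monitor estimate exceeds the $(k/100)$-th smallest by at least $\tau$.
   - Replace $\pi$ by $\pi[H/\tau]$.
4. Double $\tau$ and return to line 2.

An epoch is *full*, and a phase is *complete*, if it ends by its own rule rather than at the horizon. We will show that a full epoch gains a fixed fraction of $\tau$ over the Gibbs benchmark. A complete phase then has enough negative regret to pay for doubling $\tau$. This is what keeps the number of codebooks small.

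## V. Performance Bounds of CORE

### A. Preliminaries

The *mix loss* is

$$M_\tau(\pi,H)=-\tau\ln\pi(e^{-H/\tau})=\min_\nu\{\nu(H)+\tau\,\mathrm{KL}(\nu\|\pi)\},\tag{3}$$

with the minimum attained at $\pi[H/\tau]$. It is nondecreasing in $H$ and in $\tau$, and it satisfies

$$M_\tau(\pi,H)+M_\tau(\pi[H/\tau],H')=M_\tau(\pi,H+H').\tag{4}$$

If $F$ is the sum of an affine function and a $T$-Lipschitz function, $\|u\|\le1$, and $\tau\lambda\ge2$, then

$$M_\tau(\pi_0,F)\le F(u)+2\tau\lambda.\tag{5}$$

To see this, take $\nu=\mathcal N(u,I/(\lambda T^2))$ in (3). Then $\nu(F)\le F(u)+1$ and $\mathrm{KL}(\nu\|\pi_0)\le\lambda/2+d\ln T\le3\lambda/2$.

For admissible $\pi$ and $w$-Lipschitz $h$, concentration for strongly log-concave measures [20] gives

$$\ln\pi(e^{h-\pi(h)})\le w^2/(2\lambda),\qquad\operatorname{Var}_\pi h\le w^2/\lambda.\tag{6}$$

Consequently $\pi\big(\exp(\lambda(h-\pi(h))^2/(4w^2))\big)\le\sqrt2$. By Markov's inequality, $k$ independent samples from $\pi$ satisfy

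$$\min_{a\in\mathbb R}\sum_i\big(h_t^n(X_i)-a\big)^2\le8k(w_t^n)^2/\lambda\quad\text{for all }n,t,\tag{7}$$

except with probability $NTe^{-k}$. We call such a codebook *regular*. It satisfies $|h_t^n(X_i)-h_t^n(X_j)|\le4w_t^n\sqrt{k/\lambda}$.

*The good event.* In both of our algorithms, the epochs and codebooks do not depend on the dithers used in (2). For each epoch we list properties that, given the past, fail with total probability at most $T^{-2}$ when $C_0$ is large. The *good event* is that none fails. Its probability is at least $1-1/T$. We fix all other randomness within this event and take expectations over the dithers in (2).

This is sufficient. Suppose the resulting bound on the expected cost is $B_0$. Halt the protocol, and play $0$ from then on, when its cost is about to exceed $TB_0$. The unconditional expected cost is then $O(B_0)$. A run is bad or halted with probability at most $2/T$, which changes the true regret by $O(1)$.

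We also record the standard gradient benchmark.

**Lemma 1.** For $\sqrt T\le R\le T$, regret $O(R)$ is achievable with $\tilde O(dT^2/R^2)$ bits. At the same cost, regret $O(R\sqrt{1+P})$ is achievable against comparator sequences of path length at most a given $P$.

*Proof:* Let $p=T/R^2$. In slot $t$, device $n$ sends a subgradient of $f_t^n$ at $x_t$, rounded to accuracy $1/T$, with probability $pw_t^n$. The sum of the received vectors divided by $p$ estimates a subgradient of $f_t$, with bias at most $1/T$ and second moment $O(1/p)$. Projected gradient descent [2] then has regret $O(\sqrt{(1+P)T/p})$. The expected number of messages is $pT$. ∎

### B. Bounds for One Epoch

Let $H_{(j)}$ be the $j$-th smallest of the values $H(X_i)$.

**Lemma 2.** In an epoch of $L$ slots with a regular codebook, for every $j\le k$,

$$\mathbb E\sum_th_t(x_t)\le H_{(j)}+\frac{bk}j+\frac{4L}{b\lambda}.\tag{8}$$

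The counters for $y_t$ use $\tilde O(L\sqrt{N/\lambda}/b)$ bits in expectation.

*Proof:* Let $\Psi(y)$ be the minimum value in (2), with $y$ in place of $\hat y_{t-1}$. Let $\bar\Psi(y)=\mathbb E\Psi(y+\xi)$, where $\xi$ has the law of the counter errors. This law does not depend on $y_{t-1}$, so $\mathbb Ep_t=\nabla\bar\Psi(y_{t-1})$.

Both functions are concave, have $1/(bk)$-Lipschitz gradients, and increase by $a$ when $a\mathbf1$ is added to the argument. With $v_t=y_t-y_{t-1}$, convexity of $h_t$ gives

$$\mathbb Eh_t(x_t)-h_t(X_1)\le\langle\nabla\bar\Psi(y_{t-1}),v_t\rangle\le\bar\Psi(y_t)-\bar\Psi(y_{t-1})+\min_a\frac{\|v_t-a\mathbf1\|^2}{2bk}.$$

The last term is at most $4/(b\lambda)$, by (7) and the triangle inequality.

Now sum over the epoch. At the start, $\bar\Psi(0)\ge-\mathbb E\|\xi\|\ge-b/2$. At the end, Jensen's inequality and the uniform vector on the best $j$ indices give

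$$\bar\Psi(y)\le\Psi(y)\le H_{(j)}-H(X_1)+\frac{bk}{2j}.$$

This proves (8). Each of the $k$ counters makes at most $4L\sqrt{k/\lambda}/s$ reports in expectation. ∎

The monitor's cost obeys the same bound. We average that cost over the monitor's own dithers, which is legitimate because the epoch's end is a stopping time for them and their number of reports can be bounded as follows. Split the horizon in advance into blocks of $\lceil s\sqrt{\lambda/k}\rceil$ slots. A counter whose increments are at most $4w_t^n\sqrt{k/\lambda}$ makes, in any fixed slot and for any fixed epoch start, at most $4\sqrt{k/\lambda}/s$ reports in expectation. The dependence of the epoch length on these dithers is removed by the following convention, which we adopt in both algorithms: *the monitor redraws its dithers, and the devices resend its state, whenever the age of the epoch reaches a power of two*. The event that the epoch reaches age $2^i$ is independent of the dithers drawn at that time, and those dithers serve for at most $2^i$ slots. The expected number of reports is therefore at most twice the per-slot bound times the expected epoch length. Resending the state by unit reports from zero obeys the same bound. The error law at each slot is unchanged.

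We call $H_{(j)}+bk/j$ the *charge* of the epoch. For CORE we use $j=k/100$.

**Lemma 3.** Suppose $\tau\ge8\sqrt{k/\lambda}$. On the good event, each epoch of CORE has charge at most $M_\tau(\pi,H)+\tau/10$. A full epoch has charge at most $M_\tau(\pi,H)-\tau/10$.

*Proof:* The adversary is oblivious, so each $H_t$ is determined before the codebook is drawn. We require three properties:

- The codebook is regular.
- All monitor errors are at most $b$.
- For every $t$, the empirical distribution function of the values $H_t(X_i)$ is uniformly within $0.01$ of the true one under $\pi$.

The last holds with the required probability by the Dvoretzky–Kiefer–Wolfowitz inequality.

Put $q=H_{(k/100)}$ and $q'=H_{(k/2)}$. One slot changes the gap between two order statistics by at most $4\sqrt{k/\lambda}\le\tau/2$. Hence $q'-q\le\tau+2b+\tau/2\le2\tau$. In a full epoch, also $q'-q\ge\tau-2b\ge\tau/2$.

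Let $Y=(H-q)/\tau$ and $\Phi(v)=\pi(Y\le v)$. Since $Y$ is convex and $\pi$ is log-concave, $\Phi$ is log-concave by Prékopa's theorem. We have $\Phi(0^-)\le0.02$ and $\Phi(2)\ge0.49$. Therefore $\Phi(-v)\le0.02e^{-1.5v}$ for $v>0$, and

$$\pi\big((e^{-Y}-1)_+\big)\le\int_0^\infty e^v\Phi(-v)\,dv\le0.04.$$

Thus $\pi(e^{-Y})\le1.04$. In a full epoch, $\pi(Y\ge1/2)\ge0.49$, which improves this to $1.04-0.49(1-e^{-1/2})<0.85$.

The charge equals $M_\tau(\pi,H)+\tau\ln\pi(e^{-Y})+\tau/20$, and both claims follow. ∎

### C. Bounds on Regret and Communication

Fix a comparator $u$. The *charged regret* of a phase is the sum of its charges minus $\sum_th_t(u)$ over its slots.

**Lemma 4.** Suppose every phase has charged regret at most $Q\tau$, and every complete phase has charged regret at most $-2Q\tau$, where $\tau$ is the temperature of that phase. Then the total charged regret is at most $Q$ times the initial temperature.

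*Proof:* This is immediate if there is one phase. Otherwise, the last phase is cancelled by its predecessor, which is complete and has half the temperature. All earlier terms are negative. ∎

**Theorem 1.** Let $\sqrt T\le R\le T$. Regret $O(R)$ is achievable with $\tilde O(d^2+\sqrt d\,T/R)$ bits if $N=1$, and with $\tilde O(Nd^C+\sqrt{Nd}\,T/R)$ bits for every $N$.

*Proof:* If $R<8\sqrt{k\lambda}$, then $T/R\le R=\tilde O(\sqrt d)$, and Lemma 1 uses $\tilde O(d^2)$ bits. Otherwise run CORE.

By (4) and (5), the mix losses of a phase sum to at most $\sum_th_t(u)+2\tau\lambda$. By Lemma 3, its charged regret is at most $3\tau\lambda$. If it is complete, its charged regret is at most $2\tau\lambda-8\tau\lambda$. Lemma 4 with $Q=3\lambda$, together with (8), bounds the regret by $3R+8000T/R=O(R)$.

A full epoch requires $\tau/2\le q'-q\le4T\sqrt{k/\lambda}$. Hence there are $O(\ell)$ phases and $\tilde O(d)$ codewords in total. The counters use $\tilde O(\sqrt{Nd}\,T/R)$ bits.

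It remains to publish the codewords. If $N=1$, the device draws them and sends each to accuracy $1/T$. The rounded points are used only to form $x_t$ in (2), which adds at most $1$ to the regret. The mean of $\pi$ has norm at most $T/(\tau\lambda)$, and its covariance is at most $I/\lambda$. We may thus include in the good event that all codewords have polynomial norm. Each then takes $\tilde O(d)$ bits.

For general $N$, we use log-concave sampling with rounding [21]. For convex $\Lambda$-Lipschitz $\phi$, it samples $\pi_0[\phi]$ within total variation $\zeta$ from $\mathrm{poly}(d,\log(2+\lambda\Lambda/\zeta))$ evaluations of $\phi$. The parties run this sampler on common randomness with $\zeta=1/(2kT^2)$, and they answer its queries exactly by (P). The sampling error is absorbed in the failure probability of the good event. ∎

## VI. Extension to Local Measures

With several devices, no party holds the measure $\pi$, and sampling from it is expensive. In CORE-LM each device keeps its own measure and publishes only approximate first and second moments. The codebook is Gaussian and is generated from common randomness.

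### A. CORE-LM Algorithm

Let $\kappa$ be the constant in Lemma 5 below, and let $c_1,c_2>0$ be sufficiently small absolute constants. Set

$$\rho=\frac{c_1}{N\ell},\quad\delta=c_2\rho,\quad b=\frac{\delta^2\tau}k,\quad K=\Big\lceil\frac{14N\lambda}{\delta^2}\Big\rceil,\quad J=1+\lceil\log_2K\rceil.$$

The temperature starts at $R/(N\lambda)$ and doubles after each phase.

A phase consists of steps $r=1,2,\dots$. At step $r$, device $n$ holds an admissible measure $\pi^n=\pi_{r-1}^n$ with mean $m^n$ and covariance $\Sigma^n$. Initially $\pi_0^n=\pi_0$, whose moments are known exactly. Public approximations $\hat m^n,S^n$ satisfy

$$\tfrac12\Sigma^n\preceq S^n\preceq2\Sigma^n,\qquad\sum_n\|\hat m^n-m^n\|^2_{(S^n)^{-1}}\le\delta^2.\tag{9}$$

Define

$$A=\Big(\sum_n(S^n)^{-1}\Big)^{-1},\quad c=A\sum_n(S^n)^{-1}\hat m^n,\quad\Delta^2=\sum_n\|\hat m^n-c\|^2_{(S^n)^{-1}}.$$

Note that $\sum_n(S^n)^{-1}(\hat m^n-c)=0$.

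Within an epoch, let $g_t^n$ be the subgradient of $h_t^n$ at $c$ used in (P). Let $G_t^n$ be its running sum, and let $G_t=\sum_nG_t^n$. Device $n$ can compute

$$D_t^n(x)=H_t^n(x)-H_t^n(c)-\langle G_t^n,x-c\rangle,\qquad\mu_t^n=M_{\tau/2}(\pi^n,D_t^n).$$

Both are nonnegative and nondecreasing in $t$. Put $\mu_t=\sum_n\mu_t^n$.

Finally, let $2^{j(r)}$ be the largest power of two dividing $r$, and let $r'=r-2^{j(r)}$. Define $\tau_j=(1+(j+1)/J)\tau$ for $-1\le j<J$, so that $\tau\le\tau_j\le2\tau$.

**Algorithm 2** CORE-LM, step $r$ of a phase

1. If $\Delta>\kappa$, take an *agreement step*, which uses no slot. Set
$$\theta^n=\frac{\delta\tau}\Delta(S^n)^{-1}(\hat m^n-c),\qquad F_r^n(x)=\langle\theta^n,x-c\rangle.$$
2. Otherwise, run an epoch.
   - Draw independent public $Z_i\sim\mathcal N(0,A)$, and play by (2) with $X_i=c+\rho Z_i$.
   - Monitor the $k$ numbers $\langle G_t,Z_i\rangle$ with independent counters of accuracy $b$.
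   - End the epoch after the first slot at which the root mean square of these estimates reaches $3\delta\tau$, or some device announces $\mu_t^n\ge\delta\tau$.
   - Publish $G$ by (P), and set
$$\theta^n=(S^n)^{-1}AG,\qquad F_r^n(x)=H^n(c)+\langle\theta^n,x-c\rangle+D^n(x).$$
3. With $F^n_{(r',r]}=\sum_{r'<i\le r}F_i^n$, device $n$ sets
$$\pi_r^n=\pi_{r'}^n\big[F^n_{(r',r]}/\tau_{j(r)}\big],\qquad I_r^n=\mathrm{KL}(\pi_r^n\|\pi_{r'}^n).$$
4. End the phase if $r=K$, or if some device announces $\sum_{i\le r}I_i^n\ge14JN\lambda$. Otherwise restore (9) by Lemma 8.

The sum $\sum_nF_r^n$ equals $0$ in an agreement step and $H$ in an epoch. The devices thus only redistribute linear terms among themselves.

### B. Performance Bounds of CORE-LM

We use three facts. In the first two, $Y$ is an isotropic log-concave vector in $\mathbb R^d$ and $\Gamma$ is standard Gaussian.

- **(G1)** [18] Every smooth $g$ satisfies $\operatorname{Var}g(Y)\le C\ell\,\mathbb E\|\nabla g(Y)\|^2$.
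- **(G2)** [19, Corollary 1.6] Every finite, nonnegative, convex, positively homogeneous $g$ satisfies $\mathbb Eg(\Gamma)\le C\ell\,\mathbb Eg(Y)$.
- **(G3)** A centered log-concave real variable $W$ of variance $\sigma^2$ satisfies $\mathbb EW^4\le C\sigma^4$ and $\mathbb EW_+\ge\sigma/C$. If $\sigma\le1/C$, it also satisfies $\ln\mathbb Ee^W\le C\sigma^2$. These are standard consequences of its exponential tails.

**Lemma 5.** There is an absolute $\kappa\in(0,1/2)$ with the following property. Let $\pi$ be log-concave with mean $m$ and covariance $\Sigma$. Let $\mathcal K$ be closed and convex with $\pi(\mathcal K)\ge1-\kappa$. If $\|c-m\|_{\Sigma^{-1}}\le3\kappa$ and $Z\sim\mathcal N(0,A)$ with $A\preceq2\Sigma$, then $\Pr(c+aZ\notin\mathcal K)\le C\ell a$ for all $a>0$.

*Proof:* We may assume that $\pi$ is isotropic. Let $X'$ have law $\pi$ conditioned on $\mathcal K$, with mean $m'$ and covariance $\Sigma'$. By Cauchy–Schwarz and (G3), $\|m'\|\le2\sqrt\kappa$ and $\Sigma'\succeq I/2$ for small $\kappa$.

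By (G3), the support function of $\mathcal K-m'$ is at least $1/C$ in every unit direction. So $\mathcal K-m'$ contains the centered ball of radius $1/C$. Its gauge $g$ therefore satisfies $g(c-m')\le1/2$ for small $\kappa$.

Also $g(X'-m')\le1$ and $A\preceq4\Sigma'$. Jensen's inequality and (G2) give $\mathbb Eg(Z)\le2\,\mathbb Eg(\Sigma'^{1/2}\Gamma)\le C\ell$. The event $c+aZ\notin\mathcal K$ forces $g(aZ)>1/2$, and Markov's inequality finishes the proof. ∎

For CORE-LM we use $j=1$ in (8), so an epoch has charge $H_{(1)}+\delta^2\tau$. An agreement step has charge $0$.

**Lemma 6.** Suppose $\delta^2\tau\ge2/\sqrt\lambda$, and let $\mathcal M_r=\sum_nM_\tau(\pi^n,F_r^n)$. On the good event, every step has $\sum_n\|\theta^n\|_{S^n}^2\le(9\delta\tau)^2$ and charge at most $\mathcal M_r+\tau$. Agreement steps and full epochs have charge at most $\mathcal M_r-\delta^2\tau$.

*Proof:* Whenever $\sum_n\|\theta^n\|_{S^n}^2\le(9\delta\tau)^2$, (9) and (G3) give

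$$\sum_nM_{\tau/2}\big(\pi^n,\langle\theta^n,\cdot-c\rangle\big)\ge\sum_n\langle\theta^n,\hat m^n-c\rangle-C\delta^2\tau.\tag{10}$$

In an agreement step, $\sum_n\|\theta^n\|^2_{S^n}=(\delta\tau)^2$. The sum on the right of (10) equals $\delta\tau\Delta>\kappa\delta\tau$. Hence $\mathcal M_r\ge\delta^2\tau$ for small $\delta$.

Now consider an epoch. We require the following for all $n,t,i$:

- The codebook is regular, and $|\langle g_t^n,Z_i\rangle|\le w_t^n\sqrt{k/\lambda}$.
- All monitor errors are at most $b$.
- The root mean square of the numbers $\langle G_t,Z_i\rangle$ lies in $[\frac12\|G_t\|_A,\,2\|G_t\|_A]$.

These hold with the required probability by Gaussian tail bounds. Here we use $A\preceq2I/\lambda$, which also makes the codebook law admissible.

One slot changes $\|G_t\|_A$ by at most $\sqrt{2/\lambda}\le\delta\tau$. Hence $\|G\|_A\le9\delta\tau$. In a full epoch, $\max\{\|G\|_A,\mu\}\ge\delta\tau$.

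We have $\sum_n\|\theta^n\|_{S^n}^2=\|G\|_A^2$ and $\sum_n\langle\theta^n,\hat m^n-c\rangle=0$. Cauchy–Schwarz gives $M_\tau(\pi,F+F')\ge M_{\tau/2}(\pi,F)+M_{\tau/2}(\pi,F')$. With (10), this yields

$$\mathcal M_r\ge H(c)+\mu-C\delta^2\tau.\tag{11}$$

Next we find a good codeword. Fix any $t$ such that $\mu_{t-1}^n<\delta\tau$ for all $n$. This condition does not depend on the codebook. Put $\zeta_n=\mu_t^n+w_t^n/\sqrt\lambda$. We claim that, for an absolute $C_1\ge1$,

$$\pi^n(D_t^n\le C_1\zeta_n)\ge1-\kappa.\tag{12}$$

First, $1-e^{-2v}\ge\frac12\min\{v,1\}$ implies $\pi^n(\min\{D_{t-1}^n,\tau\})\le4\mu_{t-1}^n$. For $\delta\le\kappa/8$, Markov's inequality gives $\pi^n(D_{t-1}^n>8\mu_{t-1}^n/\kappa)\le\kappa/2$.

Second, the increment $\chi=D_t^n-D_{t-1}^n$ is $2w_t^n$-Lipschitz and at most $D_t^n$. By (6),

$$\mu_t^n\ge M_{\tau/2}(\pi^n,\chi)\ge\pi^n(\chi)-\frac{4(w_t^n)^2}{\lambda\tau}.$$

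Thus $\pi^n(\chi)\le4\zeta_n$, and Chebyshev's inequality gives $\pi^n(\chi>C\zeta_n)\le\kappa/2$. This proves (12).

By (9), $\|c-m^n\|_{(\Sigma^n)^{-1}}\le\sqrt2(\kappa+\delta)\le3\kappa$ and $A\preceq2\Sigma^n$. Apply Lemma 5 to the set in (12) with $a=2C_1\rho$. Since $D_t^n$ is convex and vanishes at $c$, we obtain $D_t^n(c+\rho Z)\le\zeta_n/2$. For small $c_1$, this fails with probability at most $1/(20N)$.

Moreover, $\langle G_t,Z\rangle\le-\|G_t\|_A$ with probability at least $0.15$. Each codeword therefore satisfies, with probability at least $0.1$,

$$H_t(X_i)\le H_t(c)-\rho\|G_t\|_A+\mu_t/2+1/\sqrt\lambda.\tag{13}$$

We add to the good event that, for every such $t$, some codeword satisfies (13). This fails with probability at most $T\,0.9^k$.

By (11) and (13), the charge is at most

$$\mathcal M_r-\rho\|G\|_A-\mu/2+(C+2)\delta^2\tau.$$

In a full epoch, $\rho\|G\|_A+\mu/2\ge\rho\delta\tau=\delta^2\tau/c_2$. Both claims follow for small $c_2$. ∎

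The next lemma explains the temperatures $\tau_j$. They turn movement of the measures, at every dyadic time scale, into negative regret.

**Lemma 7.** For each device and each $r\le K$, omitting the index $n$,

$$\sum_{i\le r}\Big(M_\tau(\pi_{i-1},F_i)+\frac\tau JI_i\Big)\le M_{2\tau}(\pi_0,F_{(0,r]}).$$

*Proof:* Let $a_i$ be the $i$-th summand, and let $V_i=M_{\tau_{j(i)}}(\pi_{i'},F_{(i',i]})$. For $\sigma\le\tau_{j(i)}$, monotonicity and (4) give

$$V_i+M_\sigma(\pi_i,F')\le M_{\tau_{j(i)}}(\pi_{i'},F_{(i',i]}+F').\tag{14}$$

We show by induction that $\sum_{r'<i\le r}a_i\le V_r$. Let $j=j(r)$. The chain $r-1,(r-1)',(r-1)'',\dots$ passes through levels $0,1,\dots,j-1$ and then reaches $r'$. Its blocks $(i',i]$ partition $(r',r-1]$. Applying the induction hypothesis and (14) along this chain gives

$$\sum_{r'<i<r}a_i+M_\tau(\pi_{r-1},F_r)\le M_{\tau_{j-1}}(\pi_{r'},F_{(r',r]}).$$

Taking $\nu=\pi_r$ in (3) bounds the right side by $V_r-(\tau/J)I_r$. This completes the induction.

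Finally, the chain $r,r',r'',\dots$ has increasing levels and ends at $0$. Applying (14) along it proves the lemma. ∎

The same movement controls the cost of publishing the moments.

**Lemma 8.** Suppose $\tau$ and $1/\tau$ are polynomial and the conclusion of Lemma 6 holds. Then device $n$ can restore (9) after step $r$ with $\tilde O(d(1+I_r^n))$ bits.

*Proof:* We omit $n$ and write $m_r,\Sigma_r$ for the moments of $\pi_r$.

*Magnitudes.* We have $\pi_r=\pi_0[\phi]$, where $\phi$ is the sum of an affine function and a $(T/\tau)$-Lipschitz function. Put $U=\phi+\lambda\|\cdot\|^2/2$. For a unit vector $v$, integration by parts gives

$$1=\operatorname{Cov}\big(\langle v,X\rangle,\partial_vU(X)\big)\le\|v\|_{\Sigma_r}\,(T/\tau+\sqrt\lambda).$$

So $\Sigma_r$ and $\Sigma_r^{-1}$ have polynomial norm, uniformly in $r$. By Lemma 6, every $\theta$ has polynomial norm, so every $F_i$ has a polynomial Lipschitz constant. Since $\mathbb E\nabla U(X)=0$, the mean $m_r$ also has polynomial norm. It can thus be sent to the required accuracy with $\tilde O(d)$ bits.

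*Few eigenvalues change.* Let $\psi=F_{(r',r]}/\tau_{j(r)}$, and let $\Lambda\ge2$ be a polynomial Lipschitz constant for it. For $s\in[0,1]$, the measure $\nu_s=\pi_{r'}[s\psi]$ is admissible. Let $\Sigma(s)$ be its covariance, and let $v(s)=\operatorname{Var}_{\nu_s}\psi\le\Lambda^2$. Differentiating the log-partition function gives $I_r=\int_0^1s\,v(s)\,ds$.

Let $Y=\Sigma(s)^{-1/2}(X-\mathbb EX)$ for $X\sim\nu_s$. For symmetric $E$, (G1) gives

$$\big\langle E,\Sigma(s)^{-1/2}\dot\Sigma(s)\Sigma(s)^{-1/2}\big\rangle=-\operatorname{Cov}(Y^\top EY,\psi(X))\le C\sqrt{\ell\,v(s)}\,\|E\|_F.$$

Let $\alpha_i$ be the eigenvalues of $\Sigma_{r'}^{-1}\Sigma_r$. The affine-invariant distance $(\sum_i\ln^2\alpha_i)^{1/2}$ is at most the length of any path between the two matrices [22, Chapter 6]. Hence

$$\Big(\sum_i\ln^2\alpha_i\Big)^{1/2}\le C\sqrt\ell\int_0^1\sqrt{v(s)}\,ds\le C\sqrt\ell\,\big(1+\sqrt{I_r\ln\Lambda}\big).$$

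The last step splits the integral at $1/\Lambda$ and uses Cauchy–Schwarz. With $\omega=1/(4J)$, it follows that only $z=\tilde O(1+I_r)$ eigenvalues have $|\ln\alpha_i|>\omega$.

*The update.* We maintain $e^{-\beta_r}\Sigma_r\preceq S_r\preceq e^{\beta_r}\Sigma_r$, where $\beta_0=0$ and $\beta_r=\beta_{r'}+2\omega$. The binary expansion of $r$ has at most $J$ ones, so $\beta_r\le1/2$, as (9) requires.

By the Courant–Fischer theorem, at most $z$ eigenvalues of $S_{r'}^{-1/2}\Sigma_rS_{r'}^{-1/2}$ have logarithm exceeding $\beta_{r'}+\omega$ in absolute value. A symmetric correction of $S_{r'}$ of rank at most $z$ makes these generalized eigenvalues equal to $1$ and leaves the others unchanged. The device sends the factors of this correction with $O(\ell)$ bits per entry. By the bounds on magnitudes, rounding costs at most another factor $e^\omega$. ∎

**Theorem 2.** For $C(N\ell)^{3/2}\sqrt T\le R\le T$, regret $O(R)$ is achievable with $\tilde O\big(N^4(d^2+\sqrt d\,T/R)\big)$ bits.

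*Proof:* The assumption gives $R^2\ge kNT/\delta^2$. If $\delta^2R/(N\lambda)<2/\sqrt\lambda$, then $T/R\le\delta^2R/(kN)\le\sqrt\lambda$, and Lemma 1 uses $\tilde O(d^2)$ bits. Otherwise run CORE-LM, to which Lemma 6 applies.

Sum Lemma 7 over the devices and use (5). For each phase, this gives

$$\sum_r\mathcal M_r\le\sum_th_t(u)+4N\tau\lambda-\frac\tau J\sum_{n,r}I_r^n.$$

By Lemma 6, the charged regret of the phase is at most $5N\tau\lambda$. A complete phase gains at least $14N\tau\lambda$, either from its $K$ steps or from the last term. Its charged regret is thus at most $-10N\tau\lambda$. Lemma 4 and (8) bound the regret by

$$5R+\frac{4kNT}{\delta^2R}\le9R.$$

The first step of a phase is an epoch with $c=0$. In it, $\|G_t\|_A\le T$ and $\mu_t\le\sum_n\pi_0(D_t^n)\le2T$. This epoch cannot be full if $\delta\tau>2T$. So $\tau$ stays polynomial, and there are $O(\ell)$ phases.

Each phase has $K=\tilde O(N^3d)$ steps at most. Moments are sent only while $\sum_rI_r^n<14JN\lambda$. By (P) and Lemma 8, the vectors and matrices cost $\tilde O(N^4d^2)$ bits in total. The counters cost $\tilde O(T\sqrt{N/\lambda}/b)=\tilde O(N^{7/2}\sqrt d\,T/R)$ bits. ∎

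## VII. Lower Bounds

In each proof we draw the losses from a distribution fixed in advance. Worst-case guarantees then also hold on average over this distribution.

### A. The Cost of a Hidden Subspace

**Theorem 3.** If $d\ge64$ and $T^{-1/2}\le\epsilon\le1/22000$, then $B^\star(\epsilon)=\Omega(\min\{d^2,d/\epsilon^2\})$.

*Proof:* Set $m=\lfloor\min\{d/2,(11000\epsilon)^{-2}\}\rfloor\ge4$, $p=d-m$, and $\gamma=1/(5\sqrt m)$. Let $G\in\mathbb R^{p\times m}$ have independent $\mathcal N(0,1/p)$ entries, conditioned on $\|G\|_{\rm op}\le4$. The unconditioned norm has mean at most $2$, so this event has probability at least $1/2$. Let $\sigma\in\{\pm1\}^m$ be uniform and independent of $G$.

Use $m$ blocks of $\lfloor T/m\rfloor$ slots, with zero loss afterwards. Write $x=(a,y)\in\mathbb R^m\times\mathbb R^p$. In block $j$, every device has the $1$-Lipschitz convex loss

$$\tfrac16\big(\|a_{\le j}-\gamma\sigma_{\le j}\|+\|y-Ga\|\big).$$

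The point $(\gamma\sigma,\gamma G\sigma)$ lies in the unit ball and always has zero loss.

*Accurate decisions.* In block $j$, choose the slot of least expected loss. Let $(a^j,y^j)$ be its decision, and let $e_j$ be six times its loss. Then $\sum_j\mathbb Ee_j\le12m\epsilon$. Put $\theta=96\epsilon$, so that $\gamma\ge21\theta$. Define

$$\mathcal J=\{j\ge2:\ e_{j-1}\le\theta,\ e_j\le\theta,\ \sigma_ja_j^{j-1}\le0\}.$$

The sign $\sigma_j$ is independent of $a^{j-1}$. In expectation, at most $m/8$ indices have $e_j>\theta$. Hence $\mathbb E|\mathcal J|\ge(m-1)/2-m/4\ge m/8$.

*A large determinant.* For $j\in\mathcal J$, let the $j$-th columns of $U$ and $V$ be $(a^j-a^{j-1})/(2\theta)$ and $(y^j-y^{j-1})/(2\theta)$. Let all other columns be zero. Then $\|GU-V\|_F^2\le|\mathcal J|$.

Define $\tilde U$ in the same way, after replacing $a^j_{\le j}$ by $\gamma\sigma_{\le j}$ for every $j$. Then $E=U-\tilde U$ satisfies $\|E\|_F^2\le|\mathcal J|$. The matrix $\tilde U$ is lower triangular, with $|\tilde U_{jj}|\ge\gamma/(2\theta)$ for $j\in\mathcal J$.

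For any square $W$, $\det(I+WW^\top)$ is the sum of the squares of all minors of $W$. For triangular $W$, it is therefore at least $\prod_j(1+W_{jj}^2)$. Since $\frac12\tilde U\tilde U^\top\preceq UU^\top+EE^\top$, we obtain

$$\ln\det(I+UU^\top)\ge\ln\det\big(I+\tfrac12\tilde U\tilde U^\top\big)-\|E\|_F^2\ge3|\mathcal J|.\tag{15}$$

*Information about $G$.* For fixed matrices $U,V$, Gaussian integration row by row gives

$$\mathbb E_G\exp\big(-\tfrac p2\|GU-V\|_F^2\big)\le2\det(I+UU^\top)^{-p/2}.$$

The factor $2$ accounts for the conditioning. Apply the Donsker–Varadhan inequality to the law of $G$ given $(U,V)$. With (15), the mutual information satisfies

$$I(G;U,V)\ge\frac p2\,\mathbb E\big[\ln\det(I+UU^\top)-\|GU-V\|_F^2\big]-\ln2\ge\frac{dm}{16}-1.$$

The pair $(U,V)$ is determined by $\mathcal J$, the uplink transcript, and the randomness available to the server, which is independent of $G$. A bit string of expected length $B$ has entropy at most $2B+1$ bits. Hence $I(G;U,V)\le(2B+1+m)\ln2$, and $B=\Omega(dm)$. ∎

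### B. The Cost of Reacting in Time

**Theorem 4.** If $T^{-1/2}\le\epsilon\le1/(33\sqrt{Nd})$, then $B^\star(\epsilon)=\Omega(\sqrt{Nd}/\epsilon)$.

*Proof:* Use $d$ independent stages. Each has $m$ windows of $W=\lfloor T/(dm)\rfloor\ge T/(2dm)$ slots. In a window of stage $i$, a device with label $\sigma\in\{\pm1\}$ has loss $|x_i-\sigma/\sqrt d|$.

Let $\bar\sigma_t$ be the weighted mean label, or $0$ if the losses vanish. Let $z_t$ be $\sqrt d\,x_{t,i}$ clipped to $[-1,1]$. Against the best point of $\{\pm1/\sqrt d\}^d$, stage $i$ contributes regret at least

$$\frac1{\sqrt d}\Big(\Big|\sum_t\bar\sigma_t\Big|-\sum_t\bar\sigma_tz_t\Big).$$

Let $B$ be the expected number of messages. Unused devices receive weight zero.

*Case $N<16$.* Use one device, independent uniform labels, and $m=\lfloor1/(50d\epsilon^2)\rfloor$. The decisions that the server would make if a window had no message are independent of that window's label. Hence $\mathbb E\bar\sigma_tz_t$ is at most twice the probability of a message in the window.

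By Khintchine's inequality, the regret is at least $(W/\sqrt d)(d\sqrt{m/3}-2B)$. This exceeds $\epsilon T$ if $B\le d\sqrt m/8$. Hence $B=\Omega(\sqrt d/\epsilon)$.

*Case $N\ge16$.* Losing a factor of at most $4$, assume $N=16r^2$ for an integer $r$. Use equal weights and $m=\lfloor1/(33\epsilon\sqrt{Nd})\rfloor$. In each stage, draw $j^\star$ uniformly from $\{1,\dots,2m\}$ and a uniform sign $s$. Windows before $j^\star$ have exactly $N/2$ positive labels. Window $j^\star$ has $N/2+sr$ positive labels, so its mean label is $s/(2\sqrt N)$. Later windows have zero losses. In each window the labels are placed uniformly at random.

Fix a window, the past, and all random seeds. *Reveal* a device's label at the first turn in which its action depends on that label. At least one of the two label values then produces a message.

In a balanced window, each of the first $N/4$ revealed labels is positive with conditional probability in $[1/3,2/3]$. Let $b_j$ be the expected number of messages in window $j$, given $j^\star>j$. It follows that at least $N/4$ labels are revealed with probability at most $12b_j/N$.

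Given $j^\star=j$ and $s$, the past has the same law, and these conditional probabilities change by at most $4r/(3N)$. Each revealed label thus contributes at most $1/(2N)$ to the KL divergence. By Pinsker's inequality, the two laws of the first $N/4$ revealed labels are within total variation $1/4$.

When fewer than $N/4$ labels are revealed, they determine $z_t$. Averaging over $s$ gives

$$\mathbb E[sz_t\mid j^\star=j]\le\frac12+\frac{12b_j}N.$$

Since $\Pr(j^\star>j)\ge1/2$, the $b_j$ of all stages sum to at most $2B$. The regret is therefore at least

$$\frac W{4m\sqrt{Nd}}\Big(\frac{dm}2-\frac{24B}N\Big).$$

This exceeds $\epsilon T$ if $B\le Ndm/96$. Hence $B=\Omega(\sqrt{Nd}/\epsilon)$. ∎

### C. Discussion on the Performance Bounds

**Theorem 5 (Bit Complexity).** There are absolute constants $\epsilon_0,C>0$ such that the following holds. Let $\beta=\min\{d/\epsilon^2,\ d^2+\sqrt d/\epsilon\}$. If $C(N\ell)^{3/2}/\sqrt T\le\epsilon\le\epsilon_0$, then

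$$\Omega(\beta)\le B^\star(\epsilon)\le\tilde O(N^4\beta).$$

For $N=1$, the condition $C/\sqrt T\le\epsilon\le\epsilon_0$ suffices. For every $N$, if $C/\sqrt T\le\epsilon\le\epsilon_0/(\sqrt N\,d^C)$, then $B^\star(\epsilon)=\tilde\Theta(\sqrt{Nd}/\epsilon)$.

*Proof:* The upper bounds are Lemma 1 and Theorems 1 and 2, with $R$ a small constant multiple of $\epsilon T$.

For $d<64$, the bound $\Omega(\beta)$ follows from Theorem 4 with one device. For $d\ge64$ and $\epsilon\le1/(33\sqrt d)$, it follows by combining that theorem with Theorem 3. In the remaining case $\sqrt d/\epsilon\le33d\le d^2$, and Theorem 3 suffices. The last claim follows from Theorems 1 and 4. ∎

For fixed $N$ and a long horizon, Theorem 5 can be read as a function of the bit budget $B$. Up to logarithmic factors, it gives two regimes.

| Total budget | Optimal average regret | Attained by |
|---|---|---|
| $d\ll B\ll d^2$ | $\sqrt{d/B}$ | Quantized gradients |
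| $B\gg d^2$ | $\sqrt d/B$ | Codebook reuse |

The benchmark in [1] varies over time. In high dimension, our bounds also settle the standard path-length version of such a benchmark.

**Corollary 1 (Moving Comparators).** Let $\epsilon\le\epsilon_0$, $d\ge\epsilon^{-2}$, and $T\ge C(1+P)/\epsilon^2$. Regret $\epsilon T$ against all sequences in the unit ball with $\sum_t\|u_{t+1}-u_t\|\le P$ takes $\tilde\Theta((1+P)d/\epsilon^2)$ bits, for every $N$.

*Proof:* Lemma 1 gives the upper bound. For the lower bound, concatenate $1+\lfloor P/2\rfloor$ independent, equally long copies of the instance in Theorem 3, with accuracy $4\epsilon$. A comparator of path length at most $P$ has zero loss. The losses are nonnegative, so at least half of the copies have expected average loss at most $4\epsilon$. The proof of Theorem 3 applies to each such copy, with all earlier data treated as common randomness. ∎

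## VIII. Conclusions

We determined the number of bits needed for online distributed convex optimization, up to logarithmic factors, for every fixed number of devices. In the worst case, a joint design brings no polynomial gain until about $d^2$ bits are available. Beyond that point, reusing a small codebook over time reduces the cost of further accuracy from $d/\epsilon^2$ to $\sqrt d/\epsilon$.

The upper bounds assume an oblivious adversary, common randomness, and full knowledge of each local loss. We have not optimized their computational cost. Two questions remain open: the exact dependence of the $d^2$ term on $N$, and the bit complexity for moving comparators when $d<\epsilon^{-2}$.
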